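\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\out}{\mathsf{y}}
\newcommand{\prp}{\mathsf{a}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\hth}{\widehat{\bm{\theta}}}
\newcommand{\mux}{\bm{\mu}_{\mathsf{x}}}
\newcommand{\muc}{\bm{\mu}_{\mathsf{cfd}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
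\newcommand{\bG}{\bm{G}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\hv}{\widehat{\bm{v}}}
\newcommand{\hq}{\widehat{\bm{q}}}
\newcommand{\hz}{\widehat{\zeta}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\id}{\mathbf{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\bf\Large One fit at a time:\\[2pt]
A short consistency proof for debiasing in missing data models}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Celentano and Wainwright proved that their shifted-confounder augmentation
estimator is consistent for the mean of an outcome missing at random, in a
proportional regime where neither the outcome model nor the propensity model
can be recovered. Their proof rests on the joint asymptotic law of two
penalized fits and two sample means, derived by a sequential Gaussian
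comparison. We give a short proof of the same theorem, for both constructions
of the propensity estimate, in which no joint law appears. Each fit has an
intercept, so the independence of a Gaussian sample mean from the centered
sample separates the means from the fits. What remains is one statement about
a single $M$-estimator, which we prove from Gordon's classical inequality and
an energy identity.
\end{abstract}

\section{Introduction}

Classical estimators of a mean under missing data need an accurate estimate of
at least one nuisance function. When the dimension $p$ is proportional to the
sample size $n$, no such estimate need exist. Celentano and
Wainwright~\cite{CW} call this the \emph{inconsistency regime}, and study it in
the model
\begin{equation}\label{eq:model}
y_i=\theta_{\out,0}+\ip{\bx_i}{\bth_\out}+\varepsilon_i,\qquad
\PP(a_i=1\mid \bx_i)=\pi\big(\theta_{\prp,0}+\ip{\bx_i}{\bth_\prp}\big).
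\end{equation}
The data are $n$ iid triples $(a_iy_i,a_i,\bx_i)$ with $a_i\in\{0,1\}$. The
covariates are Gaussian with unknown mean and known covariance, and
$\varepsilon_i\sim\N(0,\sigma^2)$ is independent of $(\bx_i,a_i)$. Their main
result~\cite[Theorem~1]{CW} is that \emph{empirical shifted-confounder
augmentation} (SCA) consistently estimates $\mu_\out=\E[y_i]$, without sample
splitting and even when $n<p$. This paper gives a short, self-contained proof
of that theorem.

\subsection{Why no joint law is needed}

The SCA estimator combines an outcome fit, a propensity fit, and the covariate
means over all units and over the observed units. All four come from the same
data. The proof in~\cite{CW} finds their joint law through a six-stage state
evolution, conditioning at each stage on the earlier ones (its Appendices
C--H). It solves the resulting fixed point equations through a saddle point
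problem on a Hilbert space, and bounds the solution away from degeneracy (its
Appendix~I). Three observations let us do without this apparatus.

\begin{itemize}
\item \emph{The means decouple from the fits.} Apart from scalars that the
theorem assumes to be consistently estimated, the estimator involves only inner
products of a sample mean with a vector computed from one fit. Owing to the
intercept, that vector depends on the covariates only through their
differences. Outside the one direction that drives missingness, the differences
are independent of the sample mean. We can therefore replace sample means by
population means, and then study each fit alone.

\item \emph{The two fits are the same problem.} After recentering the outcome
fit at $\bth_\out$, each is an $M$-estimator whose design is independent
Gaussian noise outside that direction.

\item \emph{The fixed point needs only crude bounds.} A single energy identity
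bounds every solution, gives existence through Brouwer's theorem, and matches
the two sides of the Gaussian comparison. We bound the norms in the comparison
problem by Cauchy--Schwarz and never differentiate them, so neither uniqueness
nor non-degeneracy of the solution is required.
\end{itemize}

\subsection{Related literature}

The estimator, the theorem, and the fixed point equations for the propensity
fit are those of~\cite{CW}, whose sequential comparison builds on Celentano and
Montanari~\cite{CM}. We know of no other proof of the theorem. It is noted
in~\cite[Section~4.3]{CW}, as a consequence of the joint asymptotics, that the
intercept makes the observed-unit mean nearly uncorrelated with the outcome
correction. We start from the exact, classical form of this fact.

Exact asymptotics for a single convex estimator are well developed, and
Proposition~\ref{prop:single} below is a result of this familiar type; see
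Salehi et al.~\cite{SAH} for logistic regression. The use of Gordon's
inequality~\cite{Gor} on both sides of a saddle point, and on restricted sets
to locate the optimizer, is due to Stojnic~\cite{Sto} and Thrampoulidis et
al.~\cite{TOH}. Testing the comparison problem at a fixed-design solution
follows the papers~\cite{MM,CMW,CW}. Our existence argument is Schaefer's method
of a priori bounds~\cite{Sch}; for the Hilbert space approach, see also Bellec
and Koriyama~\cite{BK}. Contraction arguments like the one in
Appendix~\ref{app:dof} are common in random matrix theory.

Another line of work analyzes debiasing by Stein's formula~\cite{BZ,Bel}, for
Gaussian designs without selection and with different degrees-of-freedom
adjustments. Chen et al.~\cite{CLM} obtain $\sqrt n$-consistent estimates of
functionals such as $\mu_\out$ by a method of moments. Their estimator is a
different one, so their result does not give the theorem considered here.

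\subsection{Outline of paper}

Section~\ref{sec:estimator} defines the estimator, and Section~\ref{sec:theory}
states the theorem. Section~\ref{sec:proofs} derives it from a proposition
about a single fit, which is proved in Appendix~\ref{app:single}.
Section~\ref{sec:discussion} comments on the scope of the argument.

\subsection{Notation}

Positive constants $c,C$ depend only on the constants in the assumptions and
may change from line to line. Limits are taken as $n,p\to\infty$. We write
$A\approx B$ if $A-B\to0$ in probability, and ``with high probability'' means
with probability tending to one. A \emph{test vector} is a deterministic
$\bw\in\R^p$ whose norm stays bounded. Primes on a loss denote derivatives in
its first argument.

\section{Debiasing in the inconsistency regime}\label{sec:estimator}

Since the covariance is known, we work in whitened coordinates, so that
$\bx_i\sim\N(\mux,\id_p)$. Write $\bth_\prp=\kappa\be$ with $\kappa\ge0$ and
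$\|\be\|=1$, and let $\bP=\id_p-\be\be^\top$. Then
\begin{equation}\label{eq:split}
\bx_i=\mux+t_i\be+\bG_i,\qquad t_i\sim\N(0,1),\qquad \bG_i\sim\N(\bm 0,\bP),
\end{equation}
and $\bG_i$ is independent of $(t_i,a_i,\varepsilon_i)$. We drop the index $i$
for a generic unit. The linear predictor
$\eta_\prp=\theta_{\prp,0}+\ip{\bx}{\bth_\prp}$ is a constant plus $\kappa t$.
Let $n_1=\sum_i a_i$, $\bar\bx=n^{-1}\sum_i\bx_i$ and
$\bar\bx_1=n_1^{-1}\sum_i a_i\bx_i$.

\subsection{Regularized estimators}

The base estimates are
\begin{align}
(\widehat\theta_{\out,0},\hth_\out)&=\argmin_{v_0,\bv}\Big\{\frac1{2n}
\sum_{i=1}^n a_i\big(y_i-v_0-\ip{\bx_i}{\bv}\big)^2+\Omega_\out(\bv)\Big\},
\label{eq:outfit}\\
(\widehat\theta_{\prp,0},\hth_\prp)&=\argmin_{v_0,\bv}\Big\{\frac1{n}
\sum_{i=1}^n \ell_\prp\big(v_0+\ip{\bx_i}{\bv};a_i\big)+\Omega_\prp(\bv)\Big\}.
\label{eq:propfit}
\end{align}
For a fit with slope $\hv$, penalty $\Omega$, and loss curvatures $d_i$ at the
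fitted values, the degrees-of-freedom adjustment $(\hz,\hg)$ is the positive
solution of
\begin{equation}\label{eq:dof}
\hz=\frac1n\sum_{i=1}^n\frac{d_i}{1+\hg d_i},\qquad
\hg=\frac1n\Tr\big(\hz\,\id_p+\nabla^2\Omega(\hv)\big)^{-1}.
\end{equation}
We write $\hz_\out$ and $\hz_\prp$ for the values of $\hz$ in the two fits. In
the outcome fit, $d_i=a_i$. By first-order optimality, the usual residual
correction to $\hth_\out$ is
\[
\bu=\frac{1}{n\hz_\out}\sum_{i=1}^n a_i\bx_i
\big(y_i-\widehat\theta_{\out,0}-\ip{\bx_i}{\hth_\out}\big)
=\frac{\nabla\Omega_\out(\hth_\out)}{\hz_\out}.
\]

\subsection{Empirical shifted-confounder augmentation}

Let $\bar\pi=\E[\pi(\eta_\prp)]$, $\alpha_1=\E[\pi'(\eta_\prp)]/\bar\pi$ and
$\alpha_2=\E[\pi''(\eta_\prp)]/\bar\pi$. Gaussian integration by parts gives
\[
\muc:=\E[\bx\mid a=1]=\mux+\alpha_1\bth_\prp,\qquad
s^2:=\operatorname{Var}(t\mid a=1)=1+(\alpha_2-\alpha_1^2)\kappa^2.
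\]
The three adjustments, called $\mathsf{dbAdj}$ in~\cite{CW}, are
\begin{equation}\label{eq:adj}
A_1=\frac{\alpha_2-\alpha_1^2}{s^2}\ip{\bth_\prp}{\bu},\qquad
A_{01}=\ip{\muc}{\bu},\qquad A_{02}=-A_1\ip{\muc}{\bth_\prp}.
\end{equation}
The debiased propensity estimate is $\hth_\prp^\de=\hq_\prp/\widehat\beta$,
where $\widehat\beta$ estimates a factor $\beta$. There are two constructions:
\begin{equation}\label{eq:options}
\begin{aligned}
&\textbf{Moment method:}&&\hq_\prp=\bar\bx_1-\bar\bx,&&\beta=\alpha_1;\\
&\textbf{M-estimation:}&&\hq_\prp=\hth_\prp+\nabla\Omega_\prp(\hth_\prp)/\hz_\prp,
&&\beta\text{ as in equation~\eqref{eq:beta} below}.
\end{aligned}
\end{equation}
Given estimates $\widehat A_{01},\widehat A_{02},\widehat A_1$, the empirical
SCA estimator is
\begin{equation}\label{eq:sca}
\widehat\mu_\out^\de=\widehat\theta_{\out,0}^\de+\ip{\bar\bx}{\hth_\out^\de},
\qquad
\widehat\theta_{\out,0}^\de=\widehat\theta_{\out,0}-\widehat A_{01}-\widehat A_{02},
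\qquad
\hth_\out^\de=\hth_\out+\bu-\widehat A_1\hth_\prp^\de .
\end{equation}

\begin{remark}
Where the displays in Section~2 of~\cite{CW} differ from the formulas used in
its proofs, we follow the proofs. Thus the estimator is computed after
whitening (its Appendix~B.4), the loss in~\eqref{eq:propfit} has the factor
$1/n$ (its Appendix~D.2), and the correction to $\hth_\prp$ has the sign given
in its Section~6.1.1.
\end{remark}

\subsection{The shrinkage factor}\label{sec:fixed}

For $M$-estimation, $\beta$ is defined by fixed point equations. We write them
for a general random pair $(t,\xi)$, convex loss $\ell(\,\cdot\,;\xi)$ and
penalty $\Omega$. Let $h\sim\N(0,1)$ and $\bg\sim\N(\bm0,\id_p)$ be independent
of each other and of $(t,\xi)$. Given $(b,\rho,\nu,\gamma)\in\R^2\times
[0,\infty)^2$, let $\Psi(\omega;\xi)$ be the unique root $\psi$ of
$\psi=\ell'(\omega-\gamma\psi;\xi)$, and set
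\begin{equation}\label{eq:scalar}
\begin{gathered}
\omega=b+\rho t+\nu h,\qquad \psi^f=\Psi(\omega;\xi),\qquad
\eta^f=\omega-\gamma\psi^f,\\
\zeta=\E\Big[\frac{\ell''(\eta^f;\xi)}{1+\gamma\ell''(\eta^f;\xi)}\Big],\qquad
\tau=\E[(\psi^f)^2]^{1/2},\qquad \lambda=\zeta\rho-\E[t\psi^f].
\end{gathered}
\end{equation}
Note that $\psi^f=\ell'(\eta^f;\xi)$ and
$\zeta=\E[\partial_\omega\Psi(\omega;\xi)]$. Define $\bv^f$ by
\begin{equation}\label{eq:vector}
\nabla\Omega(\bv^f)+\zeta\bv^f=\lambda\be+\tau\bg/\sqrt n .
\end{equation}
The \emph{fixed point equations} for $(b,\rho,\nu,\gamma)$ are
\begin{equation}\label{eq:fp}
\begin{gathered}
\E[\psi^f]=0,\qquad \rho=\E\ip{\be}{\bv^f},\qquad
\nu=\big(\E\|\bv^f\|^2-(\E\ip{\be}{\bv^f})^2\big)^{1/2},\\
\gamma=\frac1n\E\Tr\big(\zeta\id_p+\nabla^2\Omega(\bv^f)\big)^{-1}.
\end{gathered}
\end{equation}

For the propensity fit, take $(t,\xi,\ell,\Omega)=(t,a,\ell_\prp,\Omega_\prp)$.
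The \emph{shrinkage factor} of a solution is
\begin{equation}\label{eq:beta}
\beta=\zeta^{-1}\,\E\big[\pi'(\eta_\prp)\{\Psi(\omega;0)-\Psi(\omega;1)\}\big].
\end{equation}
Averaging over $a$ and integrating by parts in $t$ gives
$\E[t\psi^f]=\zeta\rho-\zeta\beta\kappa$, so that in this case
\begin{equation}\label{eq:lambda}
\lambda\be=\zeta\beta\bth_\prp .
\end{equation}
With this identity, equations~\eqref{eq:scalar}--\eqref{eq:beta} are the
propensity block of the system in~\cite[Section~6.1.3]{CW}. Our
$(b,\zeta,\gamma,\tau^2/\zeta^2,\beta)$ is written there as
$(\widehat\mu_\prp^f,\zeta_\prp^\theta,\zeta_\prp^\eta,S_{33},\beta_{\prp\prp})$,
and our $(\bv^f,\omega)$ as $(\hth_\prp^f,\widehat\eta_{\prp,i}^{f,\mathrm{loo}})$.
We allow $\beta$ to come from any solution.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Assumptions}

\noindent\textbf{Assumption A1}
\begin{enumerate}[(a),itemsep=1pt]
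\item The dimensions satisfy $c\le n/p\le C$.
\item Each of $\sigma$, $\|\mux\|$, $|\theta_{\out,0}|$, $|\theta_{\prp,0}|$,
$\|\bth_\out\|$ and $\|\bth_\prp\|$ is at most $C$.
\item The link $\pi:\R\to(0,1)$ is increasing and twice differentiable, with
$|\pi'|,|\pi''|\le C$. Moreover, $\bar\pi\ge c$ and $\E[\pi'(\eta_\prp)]\ge c$.
\item Each penalty has a minimizer of norm at most $C$, and satisfies
\[
c\,\id_p\preceq\nabla^2\Omega(\bv)\preceq C\,\id_p,\qquad
\|\nabla^2\Omega(\bv)-\nabla^2\Omega(\bv')\|_F\le C\sqrt n\,\|\bv-\bv'\|.
\]
\item The propensity loss satisfies $c\le\ell_\prp''\le C$,
$|\ell_\prp'''|\le C$, $|\ell_\prp'(0;a)|\le C$, and
$\ell_\prp'(\eta;0)-\ell_\prp'(\eta;1)\ge c$ for all $\eta$.
\end{enumerate}

This is Assumption~A1 of~\cite{CW} in whitened coordinates, less several
conditions that we do not use. The last bound in (c) calls for a comment. The
list in~\cite{CW} asks that $\pi$ be strictly increasing, and the proofs there
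take this to mean that $\pi'$ is bounded below on compact intervals (see its
Appendices M and~N). That implies our bound. The bound cannot be dropped: if
$\E[\pi'(\eta_\prp)]\to0$, then $\widehat\beta=0$ is consistent for $\alpha_1$
and the estimator is undefined.

\subsection{Consistency under proportional asymptotics}

\begin{theorem}[Celentano and Wainwright]\label{thm:main}
Under Assumption A1, suppose that $\widehat A_{01}\approx A_{01}$,
$\widehat A_{02}\approx A_{02}$, $\widehat A_1\approx A_1$ and
$\widehat\beta\approx\beta$. Then, for either construction
in~\eqref{eq:options},
\[
\widehat\mu_\out^\de-\mu_\out\xrightarrow{\ p\ }0
\qquad\text{as }n,p\to\infty.
\]
\end{theorem}

\noindent The four scalar estimates may depend on the data in any way. The proof
also covers the oracle version, in which $\bth_\prp$ replaces $\hth_\prp^\de$.

\section{Proofs}\label{sec:proofs}

Since $\bar\pi\ge c$, we have $n_1\ge cn$ with high probability, and the density
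of $t$ given $a=1$ is at most $C$ times the standard normal density. It follows
that $\E[t^4\mid a=1]\le C$ and $c\le s^2\le C$. The lower bound holds because a
variable with bounded density cannot concentrate on a short interval. We also
have $c\le\alpha_1\le C$ and $|\alpha_2|\le C$.

\subsection{Decoupling the sample means}

\begin{lemma}\label{lem:means}
Let $\bw$ be a function of $(t_i,a_i,\varepsilon_i)_{i\le n}$ and the
differences $\bx_i-\bx_j$, with $\|\bw\|=O_p(1)$. Then
$\ip{\bar\bx}{\bw}\approx\ip{\mux}{\bw}$. If only differences with $a_i=a_j=1$
are involved, then also $\ip{\bar\bx_1}{\bw}\approx\ip{\muc}{\bw}$.
\end{lemma}

\begin{proof}
Let $I$ be the set of all units for the first claim, and the set of observed
units for the second. Condition on $(t_i,a_i,\varepsilon_i)_{i\le n}$. The
average $\bar\bG$ of $(\bG_i)_{i\in I}$ and the differences
$(\bG_i-\bG_j)_{i,j\in I}$ are jointly Gaussian and uncorrelated, hence
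independent. Given the differences as well, $\ip{\bar\bG}{\bw}$ is therefore
centered normal with variance at most $\|\bw\|^2/|I|$, so
$\ip{\bar\bG}{\bw}\approx0$. By Chebyshev's inequality, the average of
$(t_i)_{i\in I}$ is within $o_p(1)$ of $0$ in the first case, and of
$\E[t\mid a=1]=\alpha_1\kappa$ in the second. Now use~\eqref{eq:split}.
\end{proof}

\subsection{Exact asymptotics for a single fit}

Let $(t_i,\xi_i)$ be iid copies of a general pair $(t,\xi)$, independent of iid
vectors $\bG_i\sim\N(\bm0,\bP)$. We do not require $t$ to be Gaussian or
centered. With $\bz_i=t_i\be+\bG_i$, consider
\begin{equation}\label{eq:single}
(\widehat b,\hv)=\argmin_{v_0,\bv}\Big\{\frac1n\sum_{i=1}^n
\ell\big(v_0+\ip{\bz_i}{\bv};\xi_i\big)+\Omega(\bv)\Big\},\qquad
\hq=\hv+\frac{\nabla\Omega(\hv)}{\hz},
\end{equation}
where $\hz$ is given by~\eqref{eq:dof}.

\begin{proposition}\label{prop:single}
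Assume A1(a) and A1(d), together with $c\le\ell''\le C$, $|\ell'''|\le C$ and
$\E[t^4]+\E[\ell'(0;\xi)^4]\le C$.
\begin{enumerate}[(a),itemsep=1pt]
\item The equations~\eqref{eq:fp} have a solution, and every solution has
$\zeta,\gamma\in[c,C]$.
\item We have $\|\hv\|+\|\hq\|=O_p(1)$. For every solution and every test
vector $\bw$,
\[
\ip{\be}{\hv}\approx\rho,\qquad
\ip{\bw}{\hq}\approx\frac\lambda\zeta\,\ip{\bw}{\be}.
\]
\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix~\ref{app:single}. We apply the proposition
once to each fit. Let $\bD=\hth_\out-\bth_\out$.

\begin{lemma}[Outcome fit]\label{lem:outcome}
We have $\|\bD\|+\|\bu\|=O_p(1)$, and
$\ip{\bw}{\bD+\bu-A_1\bth_\prp}\approx0$ for every test vector $\bw$.
\end{lemma}

\begin{proof}
It suffices to argue conditionally on $(a_i)_{i\le n}$, along an arbitrary
sequence of values with $n_1\ge cn$. After a shift of the intercept,
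problem~\eqref{eq:outfit} becomes problem~\eqref{eq:single} for $\hv=\bD$, with
sample size $n_1$, with $t$ drawn from its law given $a=1$, and with
\[
\xi=\varepsilon,\qquad
\ell(\eta;\varepsilon)=\frac{n_1}{2n}(\eta-\varepsilon)^2,\qquad
\Omega(\bv)=\Omega_\out(\bth_\out+\bv).
\]
In~\eqref{eq:dof}, this rewriting multiplies $\hg$ by $n/n_1$ and leaves $\hz$
unchanged. Hence $\hq=\bD+\bu$, which gives the norm bounds.

Take any solution of~\eqref{eq:fp}. The loss is quadratic, so
$\psi^f=\zeta(b+\rho t+\nu h-\varepsilon)$. Since $\E[\psi^f]=0$, we get
$\E[t\psi^f]=\operatorname{Cov}(t,\psi^f)=\zeta\rho s^2$, that is,
$\lambda/\zeta=(1-s^2)\rho$. Proposition~\ref{prop:single} now gives
\[
\ip{\be}{\bD}\approx\rho,\qquad
\ip{\bw}{\bD+\bu}\approx(1-s^2)\rho\,\ip{\bw}{\be}.
\]
The choice $\bw=\be$ yields $\ip{\be}{\bu}\approx-s^2\rho$. By~\eqref{eq:adj},
$A_1\bth_\prp=(1-s^{-2})\ip{\be}{\bu}\,\be$. Thus
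$\ip{\bw}{A_1\bth_\prp}\approx(1-s^2)\rho\ip{\bw}{\be}$ as well.
\end{proof}

\begin{lemma}[Propensity fit]\label{lem:propensity}
For both constructions, $1/\widehat\beta$ and $\|\hq_\prp\|$ are $O_p(1)$, and
$\ip{\bw}{\hth_\prp^\de}\approx\ip{\bw}{\bth_\prp}$ for every test vector $\bw$.
\end{lemma}

\begin{proof}
As $\widehat\beta\approx\beta$, it is enough to show that $\beta\ge c$,
$\|\hq_\prp\|=O_p(1)$ and $\ip{\bw}{\hq_\prp}\approx\beta\ip{\bw}{\bth_\prp}$.
For the moment method, these follow from $\alpha_1\ge c$, from $p\le Cn$, and
from Lemma~\ref{lem:means}, respectively.

For $M$-estimation, problem~\eqref{eq:propfit} is problem~\eqref{eq:single}
with $\xi=a$, up to a shift of the intercept. The last two claims follow from
Proposition~\ref{prop:single}(b) and identity~\eqref{eq:lambda}. For the first,
consider the function $\psi\mapsto\psi-\ell_\prp'(\omega-\gamma\psi;1)$. Its
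slope lies in $[1,C]$, it vanishes at $\Psi(\omega;1)$, and by A1(e) it is at
least $c$ at $\Psi(\omega;0)$. Hence $\Psi(\omega;0)-\Psi(\omega;1)\ge c$, and
definition~\eqref{eq:beta} gives $\beta\ge c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Minimizing over the intercept in~\eqref{eq:outfit} centers the observed data.
Thus $\hth_\out$, and with it $\hz_\out$ and $\bu$, is a function of
$(a_i,\varepsilon_i)_{i\le n}$ and the differences of the observed covariates.
Likewise, translating all the $\bx_i$ changes neither the slope nor the fitted
values in~\eqref{eq:propfit}. So under either construction, $\hq_\prp$ is a
function of $(a_i)_{i\le n}$ and the differences of all the covariates.
Lemma~\ref{lem:means} therefore applies to each of these vectors.

The first-order condition for the outcome intercept reads
$\widehat\theta_{\out,0}=\theta_{\out,0}-\ip{\bar\bx_1}{\bD}
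+n_1^{-1}\sum_ia_i\varepsilon_i$, and the last term is $o_p(1)$. Also
$A_{01}+A_{02}=\ip{\muc}{\bu-A_1\bth_\prp}$. By Lemmas~\ref{lem:means}
and~\ref{lem:outcome},
\[
\widehat\theta_{\out,0}^\de\approx\theta_{\out,0}-\ip{\muc}{\bD+\bu-A_1\bth_\prp}
\approx\theta_{\out,0}.
\]
The scalars $A_1$, $\widehat A_1$ and $1/\widehat\beta$ are $O_p(1)$. Using
Lemmas~\ref{lem:means}, \ref{lem:propensity} and~\ref{lem:outcome} in turn,
\begin{align*}
\ip{\bar\bx}{\hth_\out^\de}
&=\ip{\bar\bx}{\hth_\out+\bu}-\frac{\widehat A_1}{\widehat\beta}\ip{\bar\bx}{\hq_\prp}
\approx\ip{\mux}{\hth_\out+\bu}-A_1\ip{\mux}{\hth_\prp^\de}\\
&\approx\ip{\mux}{\bth_\out}+\ip{\mux}{\bD+\bu-A_1\bth_\prp}
\approx\ip{\mux}{\bth_\out}.
\end{align*}
Adding the two displays gives
$\widehat\mu_\out^\de\approx\theta_{\out,0}+\ip{\mux}{\bth_\out}=\mu_\out$.
\qed

\section{Discussion}\label{sec:discussion}

The proof isolates the effect of missingness on the outcome slope. Selection
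changes the variance of the design along $\be$ from $1$ to $s^2$. The usual
correction then leaves a bias of about $(1-s^2)\ip{\be}{\bD}\,\be$, which the
term $A_1\bth_\prp$ removes. For the population mean, the estimate of
$\bth_\prp$ has to be accurate only in the direction $\mux$, so its correlation
with the outcome fit never enters.

That correlation does enter two other results of~\cite{CW}: the normal
approximation for the coefficients (its Theorem~2), and the consistency of its
particular estimates of the adjustments (its Proposition~1). We have not
reproved these, nor the exponential tail bounds in its appendices. None of them
is used above.

\appendix

\section{Proof of Proposition~\ref{prop:single}}\label{app:single}

We use Gaussian integration by parts, the Gaussian Poincar\'e inequality
$\operatorname{Var}F(\bg)\le\E\|\nabla F(\bg)\|^2$, Brouwer's fixed point
theorem, and the following classical comparison.

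\medskip\noindent\textbf{Gordon's inequality} (\cite{Gor}; in this
form,~\cite[Theorem~II.1(i)]{TOH}). \emph{Let $S\subset\R^k$ and
$S'\subset\R^n$ be compact, and let $\Phi$ be continuous on $S\times S'$. Let
$\bm\Gamma\in\R^{n\times k}$, $\bg\in\R^k$ and $\bh\in\R^n$ have independent
standard normal entries. For every $x\in\R$,}
\begin{multline*}
\PP\Big(\min_{\bv\in S}\max_{\bpsi\in S'}
\big\{\ip{\bpsi}{\bm\Gamma\bv}+\Phi(\bv,\bpsi)\big\}<x\Big)\\
\le2\,\PP\Big(\min_{\bv\in S}\max_{\bpsi\in S'}
\big\{\|\bv\|\ip{\bh}{\bpsi}-\|\bpsi\|\ip{\bg}{\bv}+\Phi(\bv,\bpsi)\big\}\le x\Big).
\end{multline*}
Either variable may carry extra coordinates that enter only $\Phi$. To see this,
append those coordinates scaled by $\epsilon$, apply the inequality, and let
$\epsilon\downarrow0$.

\medskip
Subtracting constants, we assume that $\ell(0;\xi)=0$ and $\Omega(\bm0)=0$. By
A1(d), $\|\nabla\Omega(\bm0)\|\le C$. The definitions in Section~\ref{sec:fixed}
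give
\begin{equation}\label{eq:regular}
|\Psi(\omega;\xi)|\le|\ell'(0;\xi)|+C|\omega|,\qquad
\frac{\partial\bv^f}{\partial\bg}
=\frac{\tau}{\sqrt n}\big(\zeta\id_p+\nabla^2\Omega(\bv^f)\big)^{-1}.
\end{equation}

\subsection{Existence of fixed points and the energy identity}

\begin{lemma}\label{lem:energy}
The equations~\eqref{eq:fp} have a solution. For every solution, $|b|$,
$|\rho|$, $\nu$ and $\tau$ are at most $C$, we have $\zeta,\gamma\in[c,C]$, and
\begin{equation}\label{eq:energy}
\E[\psi^f\eta^f]+\E\ip{\nabla\Omega(\bv^f)}{\bv^f}=0.
\end{equation}
\end{lemma}

\begin{proof}
For $x=(b,\rho,\nu,\gamma)$ in the cone $\R^2\times[0,\infty)^2$, let
$\rho',\nu',\gamma'$ be the last three right-hand sides in~\eqref{eq:fp}, and
set $T(x)=(b-\E[\psi^f],\rho',\nu',\gamma')$. This maps the cone into itself and
is continuous by dominated convergence. Its fixed points are the solutions.
Integration by parts and the definition of $\lambda$ give, for every $x$,
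\begin{equation}\label{eq:ibp}
\E[h\psi^f]=\zeta\nu,\qquad \E[t\psi^f]=\zeta\rho-\lambda,\qquad
\E\ip{\bg}{\bv^f}=\sqrt n\,\tau\gamma'.
\end{equation}
Multiplying $\eta^f=\omega-\gamma\psi^f$ by $\psi^f$, and
equation~\eqref{eq:vector} by $\bv^f$, we find
\begin{align*}
\E[\psi^f\eta^f]&=b\,\E[\psi^f]+\zeta(\rho^2+\nu^2)-\lambda\rho-\tau^2\gamma,\\
\E\ip{\nabla\Omega(\bv^f)}{\bv^f}&=-\zeta\big((\rho')^2+(\nu')^2\big)
+\lambda\rho'+\tau^2\gamma'.
\end{align*}

Suppose that $x=rT(x)$ for some $r\in(0,1]$. Then $r\E[\psi^f]=-(1-r)b$, and so
\[
\E[\psi^f\eta^f]+r\,\E\ip{\nabla\Omega(\bv^f)}{\bv^f}
=-(1-r)\big(b^2/r+r\zeta\,\E\|\bv^f\|^2\big)\le0 .
\]
For $r=1$ this is~\eqref{eq:energy}. By strong convexity,
$\eta\,\ell'(\eta;\xi)\ge c\eta^2-C\ell'(0;\xi)^2$ and
$\ip{\nabla\Omega(\bv)}{\bv}\ge c\|\bv\|^2-C$. Hence
$\E[(\eta^f)^2]+r\E\|\bv^f\|^2\le C$. This bounds
$\tau^2=\E[\ell'(\eta^f;\xi)^2]$ and $\rho^2+\nu^2=r^2\E\|\bv^f\|^2$. Next,
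$\gamma\le\gamma'\le p/(cn)\le C$, so $b=\E[\eta^f+\gamma\psi^f-\rho t]$ is
bounded too. Thus $\|x\|\le C_0$ for a constant $C_0$ that does not depend
on~$r$.

Fix $M>C_0$. By Brouwer's theorem, the map $x\mapsto\min\{1,M/\|T(x)\|\}\,T(x)$
has a fixed point in the part of the cone where $\|x\|\le M$. This point
satisfies $x=rT(x)$, and $r<1$ would force $\|x\|=M>C_0$. It is therefore a
solution. Finally, for any solution, $\gamma\le C$ implies $\zeta\in[c,C]$
by~\eqref{eq:scalar}, and then $\gamma\ge c$ by~\eqref{eq:fp}.
\end{proof}

This proves part (a). For the rest of the appendix, fix any solution.

\subsection{The Gaussian comparison}

Let $\ell^*$ be the convex conjugate of $\ell$ in its first argument. It is
finite and strongly convex. With $\bm t=(t_i)_{i\le n}$, and $\bG$ the matrix
with rows $\bG_i$, define
\[
L(v_0,\bv;\bpsi)=\frac1n\big\langle\bpsi,\,v_0\bm1+\ip{\be}{\bv}\bm t+\bG\bv\big\rangle
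-\frac1n\sum_{i=1}^n\ell^*(\psi_i;\xi_i)+\Omega(\bv).
\]
Let $\widehat\eta_i=\widehat b+\ip{\bz_i}{\hv}$ and
$\widehat\psi_i=\ell'(\widehat\eta_i;\xi_i)$, and let $\widehat V$ be the
minimum value in~\eqref{eq:single}. The first-order conditions say that
\begin{equation}\label{eq:saddle}
L(\widehat b,\hv;\bpsi)\le\widehat V\le L(v_0,\bv;\widehat\bpsi)
\qquad\text{for all }v_0,\bv,\bpsi.
\end{equation}

Draw $\bg\sim\N(\bm0,\id_p)$ and $\bh\sim\N(\bm0,\id_n)$ independently of each
other and of the data. The comparison objective $\widetilde L$ is $L$ with
$\ip{\bpsi}{\bG\bv}$ replaced by
$\|\bP\bv\|\ip{\bh}{\bpsi}-\|\bpsi\|\ip{\bg}{\bP\bv}$. Compute $\bv^f$ from
$\bg$ by~\eqref{eq:vector}. Compute the $i$th coordinates of
$\bm\omega,\bpsi^f,\bm\eta^f\in\R^n$ from $(t_i,\xi_i,h_i)$
by~\eqref{eq:scalar}.

By~\eqref{eq:regular} and Lemma~\ref{lem:energy}, $\bv^f$ is a
$(C/\sqrt n)$-Lipschitz function of $\bg$ with $\E\|\bv^f\|^2\le C$. The
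Poincar\'e inequality shows that each of
\[
\|\bv^f\|^2,\qquad\ip{\bg}{\bv^f}/\sqrt n,\qquad\Omega(\bv^f),\qquad
\ip{\nabla\Omega(\bv^f)}{\bv^f},\qquad\phi(\bv^f)\ \text{ with $\phi$ $C$-Lipschitz}
\]
has variance $O(1/n)$. In particular, $\ip{\be}{\bv^f}\approx\rho$ and
$\|\bP\bv^f\|\approx\nu$. The averages over $i$ of $\psi_i^f$, $t_i\psi_i^f$,
$h_i\psi_i^f$, $(\psi_i^f)^2$, $\psi_i^f\eta_i^f$ and $\ell(\eta_i^f;\xi_i)$
also have variance $O(1/n)$, by~\eqref{eq:regular} and the fourth moment bounds.
Below we replace all these quantities by their means.

Let $K=\{(v_0,\bv):|v_0|\le M,\ \|\bv\|\le M\}$ and
$K'=\{\bpsi:\|\bpsi\|\le M\sqrt n\}$. For a large constant $M$, the set
$K\times K'$ contains $(b,\bv^f;\bpsi^f)$ with high probability. The same holds
for $(\widehat b,\hv;\widehat\bpsi)$. Indeed, $\widehat V\le0$ and strong
convexity give
\[
\frac{\|\widehat{\bm\eta}\|^2}{n}+\|\hv\|^2
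\le C\Big(1+\frac1n\sum_{i=1}^n\ell'(0;\xi_i)^2\Big),
\]
while $|\widehat\psi_i|\le|\ell'(0;\xi_i)|+C|\widehat\eta_i|$ and
$\widehat b=n^{-1}\sum_i\widehat\eta_i-\ip{\bar\bz}{\hv}$, where the sample mean
$\bar\bz$ has norm at most $C$ with high probability.

\begin{lemma}\label{lem:bounds}
Let $V=\E[\ell(\eta^f;\xi)]+\E[\Omega(\bv^f)]$. Uniformly over $K$ and $K'$,
\begin{align*}
\widetilde L(v_0,\bv;\bpsi^f)&\ge V+c\|\bv-\bv^f\|^2-o_p(1),\\
\widetilde L(b,\bv^f;\bpsi)&\le V-\frac cn\|\bpsi-\bpsi^f\|^2+o_p(1).
\end{align*}
\end{lemma}

\begin{proof}
All error terms in this proof are uniform over $K$ and $K'$. By $\E[\psi^f]=0$
and the identities~\eqref{eq:ibp},
\[
\widetilde L(v_0,\bv;\bpsi^f)\approx
\zeta\big(\rho\ip{\be}{\bv}+\nu\|\bP\bv\|\big)
-\ip{\lambda\be+\tau\bg/\sqrt n}{\bv}+\Omega(\bv)-\E[\ell^*(\psi^f;\xi)].
\]
By Cauchy--Schwarz, $\rho\ip{\be}{\bv}+\nu\|\bP\bv\|\ge\ip{\bv^f}{\bv}-o_p(1)$.
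In view of~\eqref{eq:vector}, the sum of the first three terms is therefore at
least, up to $o_p(1)$,
\[
\Omega(\bv)-\ip{\nabla\Omega(\bv^f)}{\bv}
\ge\Omega(\bv^f)-\ip{\nabla\Omega(\bv^f)}{\bv^f}+c\|\bv-\bv^f\|^2 .
\]
Since $\ell^*(\psi^f;\xi)=\psi^f\eta^f-\ell(\eta^f;\xi)$, the energy
identity~\eqref{eq:energy} gives the first bound.

For the second, the last identity in~\eqref{eq:ibp} gives
\[
\widetilde L(b,\bv^f;\bpsi)\approx\frac{\ip{\bpsi}{\bm\omega}}{n}
-\gamma\,\frac{\tau\|\bpsi\|}{\sqrt n}
-\frac1n\sum_{i=1}^n\ell^*(\psi_i;\xi_i)+\E[\Omega(\bv^f)].
\]
By Cauchy--Schwarz, $\tau\|\bpsi\|/\sqrt n\ge\ip{\bpsi^f}{\bpsi}/n-o_p(1)$. As
$\bm\omega-\gamma\bpsi^f=\bm\eta^f$, the sum of the first three terms is at
most, up to $o_p(1)$,
\[
\frac1n\sum_{i=1}^n\big\{\psi_i\eta_i^f-\ell^*(\psi_i;\xi_i)\big\}
\le\frac1n\sum_{i=1}^n\ell(\eta_i^f;\xi_i)-\frac cn\|\bpsi-\bpsi^f\|^2 .
\]
Here we used that the $i$th summand on the left is strongly concave, with its
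maximum at $\psi_i^f=\ell'(\eta_i^f;\xi_i)$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\phi:\R^p\to\R$ be $C$-Lipschitz, and let $f(\,\cdot\,;\xi)$ be
$C$-Lipschitz with $|f|\le C$. Then
\[
\phi(\hv)\approx\E[\phi(\bv^f)],\qquad
\frac1n\sum_{i=1}^nf(\widehat\psi_i;\xi_i)\approx\E[f(\psi^f;\xi)].
\]
\end{lemma}

\begin{proof}
For fixed $\delta\ge0$, define the compact sets
\begin{align*}
S_\delta&=\big\{(v_0,\bv)\in K:\ |\phi(\bv)-\E[\phi(\bv^f)]|\ge\delta\big\},\\
S'_\delta&=\big\{\bpsi\in K':\ \big|n^{-1}\textstyle\sum_if(\psi_i;\xi_i)
-\E[f(\psi^f;\xi)]\big|\ge\delta\big\}.
\end{align*}
Both deviations are $o_p(1)$ at $(\bv^f,\bpsi^f)$. So
$\|\bv-\bv^f\|\ge c\delta-o_p(1)$ on $S_\delta$, and
$\|\bpsi-\bpsi^f\|/\sqrt n\ge c\delta-o_p(1)$ on $S'_\delta$.
Lemma~\ref{lem:bounds} then gives
\[
\min_{S_\delta}\max_{K'}\widetilde L\ge V+c\delta^2-o_p(1),\qquad
\max_{S'_\delta}\min_{K}\widetilde L\le V-c\delta^2+o_p(1).
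\]
Conditionally on $(t_i,\xi_i)_{i\le n}$, the matrix $\bG$ is standard Gaussian
on $\be^\perp$. Apply Gordon's inequality conditionally, once to $L$ and once to
$-L$ with the two variables exchanged, and then take expectations. This shows
that both bounds hold with $L$ in place of $\widetilde L$.

By~\eqref{eq:saddle}, the event $(\widehat b,\hv)\in S_\delta$ thus forces
$\widehat V\ge V+c\delta^2-o_p(1)$, and the event $\widehat\bpsi\in S'_\delta$
forces $\widehat V\le V-c\delta^2+o_p(1)$. For $\delta=0$ both events have high
probability, so $\widehat V\approx V$. For each $\delta>0$, both events must
then have vanishing probability.
\end{proof}

\subsection{Concentration of degrees-of-freedom adjustments}\label{app:dof}

Let $d_i=\ell''(\widehat\eta_i;\xi_i)$, and for $x>0$ define
\[
D(x)=\frac1n\sum_{i=1}^n\frac{d_i}{1+xd_i},\qquad
R(x)=\frac1n\Tr\big(x\id_p+\nabla^2\Omega(\hv)\big)^{-1}.
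\]
Equations~\eqref{eq:dof} read $\hz=D(\hg)$ and $\hg=R(\hz)$. Differentiating
term by term,
\[
\frac{x|D'(x)|}{D(x)}\le1,\qquad \frac{x|R'(x)|}{R(x)}\le\frac{x}{x+c}.
\]
So in the metric $|\log(x/x')|$, the map $D$ is non-expansive, and $R$ is a
$(1-c)$-contraction on $(0,C]$. Since $D\le C$, this shows in passing
that~\eqref{eq:dof} has a unique positive solution.

Each $d_i$ is a $C$-Lipschitz function of $\widehat\psi_i$, because
$\ell''\ge c$ and $|\ell'''|\le C$. By the resolvent identity, replacing $\hv$
by $\bv$ changes $R(\zeta)$ by at most
$Cn^{-1}\sqrt p\,\|\nabla^2\Omega(\hv)-\nabla^2\Omega(\bv)\|_F\le C\|\hv-\bv\|$.
Lemma~\ref{lem:conc} therefore applies to $D(\gamma)$ and $R(\zeta)$. Together
with~\eqref{eq:scalar} and~\eqref{eq:fp}, it gives $D(\gamma)\approx\zeta$ and
$R(\zeta)\approx\gamma$. As $\zeta,\gamma\in[c,C]$,
\[
|\log(\hz/\zeta)|\le|\log(\hg/\gamma)|+o_p(1)\le(1-c)\,|\log(\hz/\zeta)|+o_p(1).
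\]
Hence $\hz\approx\zeta$.

We have already shown that $\|\hv\|=O_p(1)$, so now $\|\hq\|=O_p(1)$ as well.
Lemma~\ref{lem:conc} with $\phi(\bv)=\ip{\be}{\bv}$ gives
$\ip{\be}{\hv}\approx\rho$. With
$\phi(\bv)=\ip{\bw}{\bv+\nabla\Omega(\bv)/\zeta}$, the same lemma and
equation~\eqref{eq:vector} give
\[
\ip{\bw}{\hq}\approx\phi(\hv)\approx
\frac1\zeta\,\E\ip{\bw}{\lambda\be+\tau\bg/\sqrt n}
=\frac\lambda\zeta\,\ip{\bw}{\be}.
\]
This proves part (b). \qed

\end{document}
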